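# A short proof of the Hall–Patil limit theorem for kernel estimators of autocovariance

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of the theorem of Hall and Patil (1994) on the integrated squared error, over a ball, of a kernel estimator of autocovariance for a mixing random field sampled at random points. The proof rests on two elementary lemmas and yields weak convergence of the error process in $L^2$. Our statement contains the printed theorem. It also dispenses with a fourth-order integrability hypothesis which, as we show, only the zero field satisfies. For nonnegative kernels nothing replaces that hypothesis. For signed kernels we replace it by a condition on the diagonal terms, weaker than a bound used in the original proof. An example shows that some such condition is needed.

*Mathematics Subject Classification:* 62G20, 62M40, 60F05

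## 1 Introduction

Suppose that a stationary random field on $\mathbb R^d$ is observed at $n$ irregularly placed points, which fill a region of diameter of order $\lambda$ more and more densely. Its autocovariance can be estimated by smoothing the products of pairs of observations against their lags. The main result of Hall and Patil (1994), their Theorem 3.1, says that $\lambda^d$ times the integrated squared error over a ball converges in distribution to the integral of a squared Gaussian field. It holds for almost every design and requires no rate of mixing. We refer to that paper as HP.

The proof in HP treats the sample mean and four double sums separately. It uses a martingale decomposition, repeated applications of Rosenthal's inequality, and bounds on fourfold sums over the design. Its Steps (e) and (f) rely on further second-moment calculations that are not written out. We replace this work by two observations.

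(i) A product $X(x)X(y)$ is a single vector in the Hilbert space of square-integrable random variables. Each sum in the estimator is therefore a vector-valued $U$-statistic of the design. One moment bound, proved by counting, turns all these sums into integrals. This step uses no mixing.

(ii) The characteristic function of a sum of separated blocks factorizes, with an error that does not involve the number of blocks. We may therefore use blocks so small that Liapunov's condition follows from Minkowski's inequality.

Beyond these, we use only standard inequalities, the Borel–Cantelli lemma, basic facts about weak convergence, and Liapunov's theorem for independent variables. Section 2 defines the estimator. Section 3 states the theorem and compares its hypotheses with the printed ones. The proofs are in Sect. 4.

We know of no proof of the theorem other than that in HP. From it we keep the passage to an integral, the grid argument, the use of Bernstein blocks and the approximation by step functions. For related estimators see Hall et al. (1994), Li et al. (2008) and Bai et al. (2026). Our first lemma uses the classical method of moments; much sharper inequalities for Hilbert-valued $U$-statistics are in Adamczak and Latała (2008). The variance inequality in our second lemma, and its proof by random splitting, go back to Bradley (1992); see also Bryc and Smoleński (1993).

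Central limit theorems for lattice fields without a mixing rate are given by Bradley (1992), Tone (2011) and Bradley and Tone (2017). The last two use a Rosenthal inequality for mixing fields, which observation (ii) avoids. Deducing normality from a factorization inequality is the method of Newman (1980) for associated variables. The closest inequality to ours that we know is Lemma 4.1.2 of Peyre (2010), which involves sums of pairwise correlation coefficients. Ours involves a single coefficient, and is proved by a randomized form of Lindeberg's replacement argument.

## 2 The estimator and its decomposition

Let $X$ have autocovariance $\rho$ and be observed at $t_1,\dots,t_n$. Write $t_{ij}=t_i-t_j$, $\bar X=n^{-1}\sum X(t_i)$ and $X_{ij}=\{X(t_i)-\bar X\}\{X(t_j)-\bar X\}$. For a kernel $K$ and bandwidth $h$, the estimator is

$$\check\rho(t)=\frac{\sum_{i,j}K\{(t-t_{ij})/h\}X_{ij}}{\sum_{i,j}K\{(t-t_{ij})/h\}},\tag{2.1}$$

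taken to be zero where the denominator vanishes. With $\lambda$ the scale of the design, put

$$\beta=(h/\lambda)^d,\qquad a=\frac1{(n-1)\beta},\qquad k_{ij}(t)=\frac{K\{(t-t_{ij})/h\}}{n(n-1)\beta}.$$

Separating the terms with $i=j$ gives

$$\check\rho(t)-\rho(t)=\frac{N(t)+\kappa(t)\{\hat\sigma^2-\rho(t)\}}{D(t)+\kappa(t)},\tag{2.2}$$

where $\kappa(t)=aK(t/h)$, $\hat\sigma^2=n^{-1}\sum X_{ii}$, and

$$D(t)=\sum_{i\ne j}k_{ij}(t),\qquad N(t)=\sum_{i\ne j}k_{ij}(t)\{X_{ij}-\rho(t)\}.$$

Fix $c>0$ and let $B=\{t:|t|\le c\}$. The diagonal terms affect only $B_h=\{t\in B:K(t/h)\neq0\}$. For compactly supported $K$, this set lies within distance $O(h)$ of the origin.

## 3 Convergence of integrated squared error

### 3.1 Conditions

Let $r\ge1$ be an integer, and put $W(x,t)=X(x)X(x+t)-\rho(t)$. Let $\chi(s)$ be the supremum of $|\operatorname{corr}(Y_1,Y_2)|$ over square-integrable $Y_1,Y_2$ determined by the values of $X$ on two sets at distance at least $s$. We assume the following.

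**(C1)** $K$ is compactly supported, Hölder continuous and of order $r$. That is, $\int K=1$, and $\int w^\alpha K(w)\,dw=0$ for multi-indices with $1\le|\alpha|<r$.

**(C2)** $t_i=\lambda U_i$, where for each $n$ the vectors $U_1,\dots,U_n$ are independent of each other and of $X$. Their common density $f$ has compact support and $r$ bounded derivatives. Designs for different $n$ may be related in any way.

**(C3)** As $n\to\infty$, we have $h\to0$, $\lambda\to\infty$, $\lambda^dh^{2r}\to0$, and $n^{1-\varepsilon}h^{d/2}\lambda^{-d}\to\infty$ for some $\varepsilon>0$.

**(C4)** $X$ is strictly stationary, $EX(0)=0$, $EX(0)^8<\infty$, and $\chi(s)\to0$ as $s\to\infty$. The function $\rho$ has $r$ bounded derivatives, and $\int|E\{W(0,s)W(v,t)\}|\,dv<\infty$ for all $s,t$.

These conditions are taken from HP. The last integral is the case $p=1$ of their (3.3). Its finiteness already forces a zero mean, since by mixing the integrand tends to $\{EX(0)\}^4$. HP display only the unmixed moments of $K$. We understand "order $r$" in the usual sense, as the Taylor expansion behind their (4.11) requires. The two readings agree if $d=1$ or $r\le2$.

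HP assume further that $\int|\rho|<\infty$, which we do not need, and that their (3.3) holds for $p=3$. The latter includes

**(F)** $\displaystyle\iiint|E\{W(0,t)W(v_1,t)W(v_2,t)W(v_3,t)\}|\,dv_1\,dv_2\,dv_3<\infty$ for each $t$.

Our alternative to (F) places no restriction on the field. Put $\gamma=\int f^2$ and $K^-=\max(-K,0)$.

**(D)** $\limsup_n a\sup K^-<\gamma$; and, if $r\ge3$, then $a^2\lambda^dh^{d+4}\to0$.

### 3.2 The limit theorem

Let $Y$ be a centred Gaussian field with

$$\operatorname{cov}\{Y(s),Y(t)\}=\gamma^{-2}\Big(\int f^4\Big)\int E\{W(0,s)W(v,t)\}\,dv .$$

As in HP, "with $U$-probability one" means conditionally on the designs, for almost every sequence of designs.

**Theorem 3.1** *Assume* (C1)–(C4). *The following hold with $U$-probability one.*

(i) *$\lambda^{d/2}(\check\rho-\rho)1_{B\setminus B_h}\to Y$ in distribution in $L^2(B)$.*

(ii) *If either* (D) *or* (F) *holds, then $\lambda^{d/2}(\check\rho-\rho)\to Y$ in distribution in $L^2(B)$. In particular,*

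$$\lambda^d\int_{|t|\le c}\{\check\rho(t)-\rho(t)\}^2\,dt\ \to\ \int_{|t|\le c}Y(t)^2\,dt\quad\text{in distribution.}$$

Case (F) gives the theorem printed in HP. The substance lies in case (D), for the following reason.

**Proposition 3.2** *If* (C4) *and* (F) *hold, then $X(t)=0$ almost surely for each $t$.*

Thus the printed statement is true under either reading of (C1), but a proof that applies to a nonzero field must do without (F). HP use the case $p=3$ of their (3.3) to verify Liapunov's condition.

*Remark 3.1* Condition (D) is automatic if $K\ge0$, since then $K^-=0$ and $r\le2$. For any kernel it follows from $a\lambda^{d/2}\to0$. This is the relation $n=o(n^2\lambda^{-3d/2}h^d)$ by which HP discard the diagonal terms in their Step (d). So (D) covers every case to which that step applies. The relation does not follow from (C3), and the next result shows that (ii) can fail under (C1)–(C4) alone.

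**Proposition 3.3** *Let $d=1$ and $\lambda=h^{-1}=n^{3/5}$. Assume* (C1) *and* (C2), *with $K$ Lipschitz and somewhere negative. Let $X$ be stationary, centred and Gaussian, with smooth, compactly supported $\rho\not\equiv0$. Then* (C3) *and* (C4) *hold. However, with $U$-probability one, for all large $n$ we have $\int_B(\check\rho-\rho)^2=\infty$ almost surely.*

*Remark 3.2* We do not pursue Theorems 3.2 and 3.3 of HP, on integrals over all of $\mathbb R^d$. As printed they inherit (F), and so concern only the zero field. Moreover, $\int_{\mathbb R^d}EY^2=\infty$ for every nonzero Gaussian field with integrable $\rho$. Indeed, $EY(t)^2$ is then a positive multiple of $\int\{\rho(u)^2+\rho(u+t)\rho(u-t)\}\,du$, which tends to $\int\rho^2$ as $|t|\to\infty$.

## 4 Proofs

### Two lemmas

**Lemma 4.1** *Let $U_1,\dots,U_n$ be independent and identically distributed, and let $g$ be a measurable function of two arguments with values in a separable real Hilbert space. Suppose that $\|g\|\le1$, and that $E\|g(u,U_1)\|\le\beta$ and $E\|g(U_1,u)\|\le\beta$ for all $u$, where $\beta\ge n^{-2}$. Put $\delta=\max\{n^{-1},(n^2\beta)^{-1}\}$. Then for each integer $k\ge1$,*

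$$E\Big\|\frac1{n^2\beta}\sum_{i\ne j}\{g(U_i,U_j)-Eg(U_1,U_2)\}\Big\|^{2k}\le C_k\,\delta^k,$$

*where $C_k$ depends only on $k$.*

*Proof.* Let $\bar g=g-Eg(U_1,U_2)$. Expand the power into products of $k$ inner products. Each term has $2k$ factors $\bar g(U_i,U_j)$, which we view as the edges $ij$ of a multigraph. Different components are independent. If some component is a single edge, the term has mean zero, because it is linear in that factor.

Bound each remaining term by the product of the norms of its factors. In a component with $v$ vertices and $e\ge2$ edges, choose a spanning tree. Bound the factors off the tree by 2, and integrate out the leaves one at a time. Each leaf gives at most $2\beta$, so the component has expectation at most $2^e\beta^{v-1}$. Its vertices can be labelled in at most $n^v$ ways. Since $2\le v\le e+1$ and $\delta\le1$,

$$\frac{n^v\beta^{v-1}}{(n^2\beta)^e}=n^{-(v-2)}(n^2\beta)^{-(e+1-v)}\le\delta^{e-1}\le\delta^{e/2}.$$

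Multiply over components, and sum over the finitely many patterns of coincidence among the $4k$ indices. ∎

**Lemma 4.2** *Let $\xi_1,\dots,\xi_J$ be centred, square-integrable real variables, determined by the values of $X$ on sets at mutual distance at least $s$. Suppose $\chi=\chi(s)\le\frac12$. Put $\tau=E(\sum\xi_k)^2$ and $\nu=\sum E\xi_k^2$. Then*

$$|\tau-\nu|\le\chi(\tau+\nu),\qquad\text{and so}\quad \nu/3\le\tau\le3\nu.\tag{4.1}$$

*If also $E\xi_k^2\le1$ for all $k$, then*

$$\Big|Ee^{\mathrm i\sum\xi_k}-\prod Ee^{\mathrm i\xi_k}\Big|\le14\,\chi\,\nu^{1/2}.\tag{4.2}$$

*Proof.* Let $I$ be a random set containing each index independently with probability $p$, and write $E_I$ for the average over $I$.

First take $p=\frac12$, and let $\xi_I=\sum_{k\in I}\xi_k$. For each $I$,

$$|E\xi_I\xi_{I^c}|\le\tfrac12\chi\,(E\xi_I^2+E\xi_{I^c}^2).$$

The average of $E\xi_I\xi_{I^c}$ is $(\tau-\nu)/4$, and that of $E\xi_I^2+E\xi_{I^c}^2$ is $(\tau+\nu)/2$. This proves (4.1).

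Next put $Z_k=e^{\mathrm i\xi_k}$, $z_k=EZ_k$ and $\eta_k=Z_k/z_k-1$. We have $|z_k|\ge E\cos\xi_k\ge\frac12$. Hence $\eta_k$ is well defined and centred, and $E|\eta_k|^2\le4E|Z_k-1|^2\le4E\xi_k^2$. The left side of (4.2) is $|\phi(1)-\phi(0)|$, where

$$\phi(p)=E\prod_k\{pZ_k+(1-p)z_k\}.$$

Let $P_I=\prod_{j\in I}Z_j\prod_{j\notin I}z_j$. Then

$$E_I(1_{k\notin I}\,\eta_kP_I)=(1-p)(Z_k-z_k)\prod_{j\ne k}\{pZ_j+(1-p)z_j\}.$$

Summing over $k$ and taking expectations gives

$$(1-p)\phi'(p)=E_IE\Big(P_I\sum_{k\notin I}\eta_k\Big).$$

For fixed $I$, the two factors on the right are determined by sets at distance at least $s$. The first has modulus at most one, and the second is centred. Apply the definition of $\chi$, and then (4.1), to real and imaginary parts. With Jensen's inequality this gives

$$(1-p)|\phi'(p)|\le2\chi\,E_I\Big(12\sum_{k\notin I}E\xi_k^2\Big)^{1/2}\le2\chi\{12(1-p)\nu\}^{1/2}.$$

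Divide by $1-p$ and integrate over $(0,1)$. As $4\sqrt{12}<14$, we obtain (4.2). ∎

### Proof of Theorem 3.1

**Step (a).** *Preliminaries.* From now on $E$ refers to $X$ alone, $\|Z\|_p=(E|Z|^p)^{1/p}$ and $\|Z\|=\|Z\|_2$. We take $n$ large, and constants $C$ do not depend on $n$.

Since $\rho$ is Lipschitz, $\|X(x)-X(y)\|\le C|x-y|^{1/2}$. Hölder's inequality $\|Z\|_4\le\|Z\|_2^{1/3}\|Z\|_8^{2/3}$ then gives

$$\|X(x)-X(y)\|_4\le C|x-y|^{1/6}.\tag{4.3}$$

We may therefore take $X$ jointly measurable. Also $X(x)X(y)$ is mean-square continuous in $(x,y)$, so the variables $1$, $X(x)$ and $X(x)X(y)$ span a separable Hilbert space $H$ under $\|\cdot\|$.

Let $V$ be a centred, mean-square continuous field, with $V(x)$ determined by the values of $X$ within a fixed distance $R$ of $x$. If $G$ is a union of $J$ unit lattice cubes, then

$$\Big\|\int_GV(x)\,dx\Big\|\le CJ^{1/2}\sup_x\|V(x)\|.\tag{4.4}$$

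To see this, fix an integer $L>1+2R$ with $\chi(L-1-2R)\le\frac12$. Sort the cubes into $L^d$ classes by their position modulo $L$, and apply (4.1) within each class.

For $|s|\le c+1$ define

$$q_s(x)=f(x/\lambda)f\{(x+s)/\lambda\},\qquad S(s)=\lambda^{-d/2}\int q_s(x)W(x,s)\,dx.$$

The weights $q_s$ are uniformly bounded and Lipschitz in $s$. They vanish outside a cube $Q$ made of $O(\lambda^d)$ unit lattice cubes. So (4.3) and (4.4) yield

$$\|S(s)\|\le C,\qquad\|S(s)-S(t)\|\le C|s-t|^{1/6}.\tag{4.5}$$

**Step (b).** *Convergence of $S$ to $\gamma Y$ in $L^2(B)$.* By stationarity, (C4) and dominated convergence,

$$ES(s)S(t)=\int E\{W(0,s)W(v,t)\}\Big\{\int q_s(\lambda u)q_t(\lambda u+v)\,du\Big\}dv\to\gamma^2EY(s)Y(t),$$

since the inner integral is bounded and tends to $\int f^4$.

Fix finitely many points $s_l\in B$ and real numbers $b_l$. Then $T=\sum b_lS(s_l)$ has the form $\lambda^{-d/2}\int_QV$, with $V$ as in (4.4), $R=c$ and $\|V(x)\|_4\le C$. Its variance tends to $\omega^2=\operatorname{var}\{\gamma\sum b_lY(s_l)\}$.

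Put $\ell=\lfloor\lambda^{1/8}\rfloor$, and consider the blocks $(\ell^2+\ell)z+[0,\ell^2)^d$ for $z\in\mathbb Z^d$. Let $\xi_k$ be the contributions to $T$ of the $O(\lambda^d\ell^{-2d})$ blocks that meet $Q$. The rest of $Q$ consists of $O(\lambda^d/\ell)$ unit cubes, so $\|T-\sum\xi_k\|\to0$ by (4.4).

Lemma 4.2 applies with $\chi=\chi(\ell-2c)\to0$, and (4.1) gives $\sum E\xi_k^2\to\omega^2$. By Minkowski's inequality,

$$\sum E\xi_k^4\le C\lambda^d\ell^{-2d}(\lambda^{-d/2}\ell^{2d})^4\le C\lambda^{-d/4}\to0.$$

Liapunov's theorem for independent copies of the $\xi_k$, or Chebyshev's inequality if $\omega=0$, shows that $\prod Ee^{\mathrm i\xi_k}\to e^{-\omega^2/2}$. By (4.2), $Ee^{\mathrm iT}$ has the same limit. Thus the finite-dimensional distributions of $S$ converge to those of $\gamma Y$.

By convergence of covariances, $Y$ also satisfies (4.5), and so has a measurable version. Partition $B$ into finitely many Borel sets of diameter at most $\theta$, and freeze $S$ and $\gamma Y$ at one point of each. The resulting step functions converge in distribution in $L^2(B)$. By (4.5), freezing causes a mean integrated squared error of at most $C\theta^{1/3}$, uniformly in $n$. Letting $\theta\to0$ completes the step.

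**Step (c).** *Replacing sums by integrals.* For a bounded continuous function $F:\mathbb R^{2d}\to H$, put

$$A_tF=\sum_{i\ne j}k_{ij}(t)F(t_j,t_i),\qquad M_sF=\lambda^{-d}\int q_s(x)F(x,x+s)\,dx.$$

A change of variables shows that the mean of $A_tF$ over the design is $\int K(w)M_{t-hw}F\,dw$. We claim that, with $U$-probability one,

$$\sup_{t\in B}\Big\|A_tF-\int K(w)M_{t-hw}F\,dw\Big\|=o(\lambda^{-d/2}).\tag{4.6}$$

Consider $g(u,v)=K[\{t-\lambda(u-v)\}/h]F(\lambda v,\lambda u)$. When either argument is fixed, $g$ vanishes unless the other lies in a ball of radius $Ch/\lambda$. As $f$ is bounded, a fixed multiple of $g$ satisfies the hypotheses of Lemma 4.1 with $\beta=(h/\lambda)^d$. By (C3),

$$\lambda^d\delta=\max\{\lambda^dn^{-1},\ \lambda^{2d}n^{-2}h^{-d}\}\le n^{-\varepsilon}.$$

By Markov's inequality, the norm in (4.6) exceeds $\lambda^{-d/2}n^{-\varepsilon/4}$ at a given $t$ with probability $O(n^{-k\varepsilon/2})$. This holds for every $k$, uniformly in $t$.

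By (C3), $\lambda$ and $h^{-1}$ are bounded by powers of $n$. Hence so are the Hölder constants of $t\mapsto A_tF$ and of its mean, whatever the design. It therefore suffices to take the supremum over a grid with polynomially many points. A union bound with $k$ large, and the Borel–Cantelli lemma, prove (4.6). No relation between designs for different $n$ is used.

Now let $V(x)$ be $X(x)$ or $W(x,0)$. The same argument with $g(u,v)=V(\lambda u)$, with $\beta$ replaced by 1 and with no grid, gives

$$\Big\|n^{-1}\sum V(t_i)-\lambda^{-d}\int f(x/\lambda)V(x)\,dx\Big\|=o(\lambda^{-d/2}).$$

By (4.4), it follows that with $U$-probability one

$$\bar X=O_p(\lambda^{-d/2}),\qquad\hat\sigma^2-\rho(0)=O_p(\lambda^{-d/2}).\tag{4.7}$$

**Step (d).** *Proof of* (i). Fix a sequence of designs for which (4.7) holds, and for which (4.6) holds with

$$F_0=1,\qquad F_1(x,y)=X(x)+X(y),\qquad F_2(x,y)=X(x)X(y).$$

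Then $D(t)=A_tF_0$, and

$$N(t)=\{A_tF_2-\rho(t)D(t)\}-\bar XA_tF_1+\bar X^2D(t).\tag{4.8}$$

The following estimates are uniform in $t\in B$. The function $m(s)=M_sF_0=\int f(u)f(u+s/\lambda)\,du$ tends to $\gamma$ uniformly on bounded sets, so $D(t)\to\gamma$. By (4.4) and (4.6), $\|A_tF_1\|=O(\lambda^{-d/2})$. By (4.6), the term in braces in (4.8) is within $o(\lambda^{-d/2})$ in norm of

$$\lambda^{-d/2}\int K(w)S(t-hw)\,dw+\int K(w)\{\rho(t-hw)-\rho(t)\}m(t-hw)\,dw.$$

The first integral is within $O(h^{1/6})$ of $S(t)$ in norm, by (4.5). For the second, note that $s\mapsto\{\rho(s)-\rho(t)\}m(s)$ vanishes at $t$ and has $r$ uniformly bounded derivatives. By Taylor's theorem, (C1) and (C3), that integral is $O(h^r)=o(\lambda^{-d/2})$.

These estimates, with Fubini's theorem and (4.7), show that

$$\int_B(\lambda^{d/2}N-S)^2\to0\quad\text{in probability.}\tag{4.9}$$

Since $E\int_{B_h}S^2=O(h^d)$, we also have

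$$\lambda^d\int_{B_h}N^2\to0\quad\text{in probability.}\tag{4.10}$$

On $B\setminus B_h$, formula (2.2) reads $\check\rho-\rho=N/D$. Part (i) now follows from (4.9), (4.10) and Step (b).

**Step (e).** *Proof of* (ii). Assume (D). Since $D(t)\to\gamma$ uniformly, the first part of (D) gives $D+\kappa\ge C^{-1}(1+|\kappa|)$ on $B$. Since $\rho$ is even, $|\rho(t)-\rho(0)|\le Ch^{\min(r,2)}$ on $B_h$. So by (2.2),

$$\lambda^d\int_{B_h}(\check\rho-\rho)^2\le C\lambda^d\Big[\int_{B_h}N^2+h^d\{\hat\sigma^2-\rho(0)\}^2+\min(1,a^2)\,h^{d+2\min(r,2)}\Big].$$

The first two terms contribute $o_p(1)$, by (4.10) and (4.7). The third contributes $o(1)$, by (C3) if $r\le2$ and by (D) if $r\ge3$. Together with (i), this proves (ii).

If (F) holds instead, then $\check\rho$, $\rho$ and $Y$ all vanish, by Proposition 3.2. ∎

### Proof of Proposition 3.2

Fix $t$, and put $V(x)=W(x,t)$ and $\Gamma(v)=EV(0)V(v)$. By (4.3), $\Gamma$ is continuous. Suppose $\Gamma(0)>0$, and choose $\theta>0$ such that $\Gamma(v)\ge\Gamma(0)/2$ for $|v|\le\theta$. Mixing and the eighth moment give

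$$E\{V(0)V(v_1)V(v_2)V(v_3)\}-\Gamma(v_1)\Gamma(v_3-v_2)\to0\quad\text{as }|v_2|\to\infty,$$

uniformly over $|v_1|\le\theta$ and $|v_3-v_2|\le\theta$. The integrand in (F) is then bounded away from zero on a set of infinite measure, a contradiction.

Hence $X(0)X(t)=\rho(t)$ almost surely, for each $t$. Taking $t=0$ and using stationarity gives $X(0)^2=X(t)^2=\rho(0)$, and so $\rho(t)^2=\rho(0)^2$. Mixing implies that $\rho(t)\to0$ as $|t|\to\infty$. Therefore $\rho(0)=0$. ∎

### Proof of Proposition 3.3

Condition (C3) holds with any $\varepsilon<1/10$, and (C4) holds because $X$ is Gaussian with a finite range of dependence. Here $a\sim n^{1/5}$, while $D\to\gamma$ uniformly by Step (d). So for large $n$ the Lipschitz function $D+\kappa$ is negative somewhere in $B_h$ and positive on $B\setminus B_h$. It therefore vanishes at an interior point $t_0$ of $B$, and $K(t_0/h)\ne0$.

The numerator of (2.1) at $t_0$ is a quadratic form in $(X(t_1),\dots,X(t_n))$. With $U$-probability one, for large $n$ the design points are distinct and some two are more than $2c$ apart. At the vector with entries $1$ and $-1$ at those two points, and $0$ elsewhere, the form equals $2K(t_0/h)$. So it is not identically zero.

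Since $X$ has a nonzero spectral density, its values at distinct points have a joint density. The numerator is thus almost surely nonzero at $t_0$, and it is continuous in $t$. Hence $|\check\rho(t)|$ is at least a positive multiple of $|t-t_0|^{-1}$ at all nearby points where the denominator is nonzero. Taking $t_0$ to be the largest zero of $D+\kappa$ in $B$, these points include an interval to the right of $t_0$. Therefore $\int_B(\check\rho-\rho)^2=\infty$. ∎
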